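\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Rigid Zones of Herschel--Bulkley Flow in Slender Symmetric Pipes: a Taut String Law and the Failure of Monotonicity in the Yield Stress}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rigid zone $\{\nabla u=0\}$ of a Herschel--Bulkley fluid with yield stress $g$ and any exponent $1<p<\infty$, driven along a pipe by a unit pressure gradient. The cross-sections are symmetric and, over a length of order $L\to\infty$, deviate by $O(1/L)$ from a slot of half-width $1>g$. Under a growth condition at the ends, we prove that the rigid zone is governed by a taut string in a tube of radius $\pi g^2/4$. Where the string is free, the core of the flow is exactly rigid. Where it runs along the tube, and the wall is sloping and free of ripples, the core has no rigid point. This gives the asymptotic length of the plugs at nondegenerate extrema of the width. It also shows that rigid zones need not grow with the yield stress. In smooth, simply connected, nonconvex pipes, their positions along the slot at two given yield stresses can be prescribed independently, up to a small error in measure. In particular, for suitable pipes an arbitrarily small increase of $g$ takes the rigid fraction of the cross-section from nearly one to nearly zero.
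\end{abstract}

\section{Introduction}

A viscoplastic fluid deforms only where the stress exceeds a threshold, and moves as a rigid body elsewhere. For the steady flow of a Herschel--Bulkley fluid along a pipe with cross-section $\Omega\subset\mathbb R^2$, under a unit pressure gradient, the axial velocity solves
\begin{equation}\label{eq:J}
\min_{u\in W_0^{1,p}(\Omega)}J(u):=\frac1p\int_\Omega|\nabla u|^p+g\int_\Omega|\nabla u|-\int_\Omega u .
\end{equation}
This is a variational inequality of the second kind. The number $g>0$ is the yield stress, and $p=2$ is the Bingham model \cite{DL}. The characteristic feature of the flow is its rigid zone $\cI=\{\nabla u=0\}$.

Much is known about the velocity. Gonz\'alez-Andrade \cite{GA} approximates it by Huber regularization and preconditioned descent, and Tsubouchi \cite{T1,T2} proves that it is continuously differentiable. The rigid zone, whose study goes back to Mosolov and Miasnikov \cite{MM}, is harder to locate, because an approximation of $u$ does not distinguish a small gradient from a vanishing one. It is commonly expected that $\cI$ grows when $g$ increases or, equivalently, when the load decreases; see \cite{BH} and the discussion of the experiments in \cite[Sec.~4]{GA}. This is true in a circular pipe. For general cross-sections we know of neither a proof nor a counterexample.

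The difficulty is most visible for slender cross-sections $\{|y|<H(x)\}$. Lubrication theory predicts a rigid core $|y|<g$ whose velocity depends on $x$, and which therefore cannot be rigid. This is the pipe version of the lubrication paradox \cite{LD}. The closest earlier work is that of Walton and Bittleston \cite{WB} on Bingham flow in a narrow eccentric annulus; see also the computations in \cite{SH}. By formal asymptotics they found that most of the core is a weakly sheared \emph{pseudo-plug}, with true plugs at the widest and sometimes the narrowest part, and they estimated the extent of these plugs. For plane flows, pseudo-plugs and the breaking of plugs are studied asymptotically and numerically in \cite{BC,FR,PFM}. Rigorous thin-layer limits such as \cite{BK} identify the leading-order velocity, but not the rigid zone.

In this paper we separate true plugs from pseudo-plugs rigorously, for all $1<p<\infty$ and $0<g<1$. We consider symmetric cross-sections with half-width
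\[
H_L(x)\approx 1+\frac1L\Big(h(x/L)+r(x/L)\cos Lx\Big),\qquad L\to\infty ,
\]
where $h$ satisfies a growth condition at the ends and $r$ is small. The term with $r$ describes fine ripples and may be absent. The wall acts through an effective profile $m=h-b(r)$, where $b$ comes from a cell problem. Pull a string taut inside the tube of radius $\pi g^2/4$ around a primitive of $m$. Theorem~\ref{thm:main} states that, for large $L$, the core is exactly rigid over compact subsets of the set where the string is free. It also states that the core has no rigid point over compact subsets of the open intervals where the string lies on the tube, $r=0$ and $h'\ne0$. The slope of the string gives the first correction to the velocity of the core. The same construction is known in statistics as the solution of one-dimensional total variation denoising \cite{MvdG,DK}.

We draw two consequences. The first concerns a stretched cross-section $\{|y|<H(\varepsilon x)\}$, in a part where $H>g$ and the critical points of $H$ are nondegenerate. Away from the wall, the rigid zone is asymptotic to one rectangle at each critical point, of half-width $g$ and half-length
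\[
\Big(\frac{3\pi g^2}{4|H''|}\Big)^{1/3}\varepsilon^{-2/3},
\]
independently of $p$ (Theorem~\ref{thm:stretch}). This proves, for symmetric pipes, the picture proposed in \cite{WB}.

The second is that monotonicity in $g$ fails. The reason is that $b$ depends on $g$, so a short rippled stretch of wall can hold a long plug together at one yield stress and release it at a larger one. Given $0<g_1<g_2<1$ and measurable sets $E_1,E_2\subset(0,1)$, we construct a smooth, simply connected, nonconvex pipe whose rigid zone at $g_i$ is close in relative measure to $LE_i\times(-g_i,g_i)$ (Theorem~\ref{thm:indep}). The rigid fraction can thus drop from above $1-\delta$ to below $\delta$ (Corollary~\ref{cor:drop}).

The central observation is that a stream function of the stress increases along the level curves of $u$. One yielded point in the core then forces the core to carry the largest force it can bear, which is $\pi g^2/2$. The other tools are known ones: differential inequalities for local energies \cite{ADS}, boundary layers for rough walls \cite{APV} used as perturbed test functions \cite{Ev}, the small perturbation theorem of Savin \cite{Sa}, and the methods of moving planes and sliding \cite{BN}.

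Section~\ref{sec:prelim} collects local properties of solutions. Section~\ref{sec:string} states and proves the taut string law, treating true plugs and pseudo-plugs separately. Section~\ref{sec:appl} contains the two applications, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Statement and Local Estimates}\label{sec:prelim}

Throughout, $1<p<\infty$, $q=p/(p-1)$ and $\Phi(\xi)=\frac1p|\xi|^p+g|\xi|$. Points of the plane are written $(x,y)$, and $|E|$ is the measure of a set $E$. For a bounded open set $\Omega$, problem \eqref{eq:J} has a unique minimizer $u$, and $u\ge0$. Any other constant load $f>0$ reduces to \eqref{eq:J} on replacing $g$ by $g/f$ and rescaling $u$.

\subsection{Stresses and Level Curves}

By Fenchel duality (see \cite[Sec.~2.1]{GA}), the minimizer is characterized by the existence of a \emph{stress} $\sigma\in L^q$ such that
\begin{equation}\label{eq:sys}
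\sigma\in\partial\Phi(\nabla u)\ \text{ a.e.},\qquad -\dv\sigma=1 .
\end{equation}
In particular $|\sigma|\le g+|\nabla u|^{p-1}$. We call any $u\in W^{1,p}(O)$ satisfying \eqref{eq:sys} in an open set $O$ a \emph{solution} in $O$.

We use the following comparison principle. Let $O$ be bounded, $\sigma^i\in\partial\Phi(\nabla u_i)$, $-\dv\sigma^1\le-\dv\sigma^2$ and $(u_1-u_2)_+\in W_0^{1,p}(O)$. Then $u_1\le u_2$. This follows by testing with $(u_1-u_2)_+$, since $\Phi$ is strictly convex.

Every solution is of class $C^1$ \cite[Th.~1.1]{T2}. By \cite[Th.~1]{T1}, on balls $B_\rho\Subset O$ with $\rho\le1$,
\[
\sup_{B_{\rho/2}}|\nabla u|\le C\big(1+\rho^{-2/p}\|\nabla u\|_{L^p(B_\rho)}\big).
\]
Together with Caccioppoli's inequality, this bounds $\nabla u$ and $\sigma$ in terms of $\sup|u|$ and the distance to $\partial O$.

\begin{defn}
The \emph{active set} of a solution is the open set $\cA=\{\nabla u\ne0\}$. The \emph{inactive set}, or \emph{rigid zone}, is $\cI=\{\nabla u=0\}$.
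\end{defn}

On $\cA$ we write $t=|\nabla u|$, $n=\nabla u/t$ and $\tau=(-n_2,n_1)$. There $\sigma=(g+t^{p-1})n$, the function $u$ is smooth by elliptic regularity, and
\begin{equation}\label{eq:nondiv}
A(\nabla u):D^2u+1=0,\qquad A:=D^2\Phi=(p-1)t^{p-2}\,n\otimes n+\frac{g+t^{p-1}}{t}\,\tau\otimes\tau .
\end{equation}
By a \emph{level curve} we mean an integral curve of $\tau$ in $\cA$.

\begin{lem}\label{lem:good}
Let $u$ be a solution in $O$. Almost every $\lambda\in\mathbb R$ is a \emph{good level}, in the following sense: every maximal level curve in $\{u=\lambda\}$ is closed, or leaves each compact subset of $O$ in both directions.
\end{lem}

\begin{proof}
In $\cA$ we have $\dv(A\nabla\partial_ku)=0$. Test with $\zeta^2\chi(t)\partial_ku$, where $\zeta\in C_c^\infty(O)$ and $\chi$ is smooth, nondecreasing, zero near $0$ and at most $1$. This function has compact support in $\cA$, since $\nabla u$ is continuous. After summing over $k$, the term containing $\chi'$ is $\int\zeta^2\chi'\,t\,A\nabla t\cdot\nabla t\ge0$. Hence
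\[
\int_\cA\zeta^2\chi(t)\sum_kA\nabla\partial_ku\cdot\nabla\partial_ku\le4\int_\cA t^2A\nabla\zeta\cdot\nabla\zeta\le C\int(t+t^p)|\nabla\zeta|^2 .
\]
Let $\chi\uparrow1$ and use $A\ge(g/t)\,\tau\otimes\tau$. We get $\int_\cA\zeta^2(\partial_\tau t)^2/t<\infty$, and so $\int_\cA\zeta^2(t+|\partial_\tau t|)<\infty$. By the coarea formula, for a.e.\ $\lambda$ and all compact $K\subset O$,
\[
\int_{K\cap\cA\cap\{u=\lambda\}}\big(1+|\partial_\tau\log t|\big)\,d\mathcal H^1<\infty .
\]
At such a level, a half of a nonclosed maximal curve that stays in $K$ has finite length, and $\log t$ is bounded on it. It then converges to an active point and can be continued, a contradiction.
\end{proof}

\subsection{Perturbations of the Flow in a Slot}

From here to the end of Section~\ref{sec:string} we assume $0<g<1$. Put
\[
P(y)=\tfrac1q(|y|-g)_+^q,\qquad \phi(y)=P(1)-P(y),\qquad\sigma^0=(0,-y),\qquad\kappa=P'(1).
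\]
Then $\phi$ is a solution in every bounded open set, with stress $\sigma^0$. It is the flow in the slot $|y|<1$, and $\kappa$ is its shear rate at the wall. We measure a perturbation $w$ of $\phi$ by
\[
G[w]:=\Phi(\nabla\phi+\nabla w)-\Phi(\nabla\phi)-\sigma^0\cdot\nabla w\ge0 .
\]
Let $u$ be a solution, and suppose that at almost every point $\nabla w$ equals $\nabla(u-\phi)$ or $0$. Then convexity gives
\begin{equation}\label{eq:Gmono}
G[w]\le(\sigma-\sigma^0)\cdot\nabla w .
\end{equation}
In the core $\nabla\phi=0$, so
\begin{equation}\label{eq:Gcore}
G[w]\ge\tfrac1p|\nabla w|^p+(g-|y|)|\nabla w|\qquad\text{for }|y|\le g .
\end{equation}

\begin{lem}\label{lem:osc}
Let $w\in W^{1,p}$. On almost every vertical segment $\{x\}\times(-c,c)$ of its domain, and for all $z>0$,
\begin{equation}\label{eq:osc}
z\,\osc_{|y|<c}w\le\int_{-c}^cG[w]\,dy+z^2P'(c+z).
\end{equation}
In particular, if $c\le2$, then $\osc w\le C(\int G[w]\,dy)^{1/2}$, with $C$ depending on a bound for $|w|$.
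\end{lem}

\begin{proof}
The conjugate of $\Phi$ satisfies $\Phi^*(0,-y)=P(y)$. Thus $G[w]=\Phi(\xi)+y\xi_2+P(y)$ with $\xi=\nabla\phi+\nabla w$. Young's inequality $\Phi(\xi)\ge-(y\pm z)\xi_2-P(y\pm z)$ gives
\[
\mp z\,\partial_yw\le G[w]+\big[P(y\pm z)-P(y)\mp zP'(y)\big].
\]
By Taylor's formula for a primitive of $P$, the integral of the bracket over any subinterval of $(-c,c)$ is at most $z^2P'(c+z)$. This proves \eqref{eq:osc}. The last claim is trivial if $\int G[w]\,dy>1$; otherwise let $z^2$ tend to $\int G[w]\,dy$.
\end{proof}

The next lemma detects active points arbitrarily close to the core.

\begin{lem}\label{lem:savin}
For each $a\in(0,\frac12]$ there are $\epsilon_0,C>0$ with the following property. Let $0<\rho\le1$, and let $u$ be a solution in the box $|x-x_0|<a\sqrt\rho$, $|y-g-\rho|<a\rho$. Suppose that $|u-\phi-k|\le\epsilon\rho^q$ there, for a constant $k$ and some $\epsilon\le\epsilon_0$. Then $(x_0,g+\rho)$ is active, and $|\nabla(u-\phi)|\le C\epsilon\rho^{q-1}$ at this point.
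\end{lem}

\begin{proof}
We use \cite[Th.~1.1]{Sa} in the following form. Let $\mathcal F(D^2w,\nabla w,\cdot)$ be degenerate elliptic, with $\mathcal F(0,0,\cdot)=0$. Suppose that it is uniformly elliptic and bounded in $C^2$ when its first two arguments lie in a $\delta$-neighbourhood of $0$. Then every viscosity solution in a ball with $\sup|w|\le c_1$ has $C^{2,\alpha}$ norm at most $\delta$ in the half ball. Here $c_1>0$ depends only on these bounds, on $\delta$ and on the radius.

Write $u(x_0+\sqrt\rho\,x,\,g+\rho y)=k+\phi(0)+\rho^qv(x,y)$. The function $\phi+k$ corresponds to $v_0=-y^q/q$, on the box $|x|<a$, $|y-1|<a$. Where $v_y\ne0$, equation \eqref{eq:nondiv} becomes
\[
(p-1)\hat t^{\,p-4}\,D^2v\,\mathbf a\cdot\mathbf a+(g+\rho\hat t^{\,p-1})\,\hat t^{\,-3}\,D^2v\,\mathbf b\cdot\mathbf b+1=0,
\]
with $\hat t^{\,2}=\rho v_x^2+v_y^2$, $\mathbf a=(\rho v_x,v_y)$ and $\mathbf b=(v_y,-v_x)$. For $\nabla v$ near $\nabla v_0$, this equation is smooth and uniformly elliptic, uniformly in $\rho\in[0,1]$.

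Write it as an equation for $w=v-v_0$, and multiply it by a nonnegative cut-off function of $\nabla w$ that has small support and equals $1$ near $0$. The function $w$ is $C^1$, and it is a classical solution near each point where the cut-off does not vanish. So it is a viscosity solution, and Savin's theorem bounds it in $C^{2,\alpha}$ near $(0,1)$. It therefore solves a homogeneous linear elliptic equation with H\"older coefficients. Schauder's estimate gives $|\nabla w(0,1)|\le C\epsilon$. It remains to scale back and to take $C\epsilon_0<1$.
\end{proof}

\subsection{The Flow over a Rippled Wall}

Define
\begin{equation}\label{eq:B}
\beta=\big((p-1)(1-g)\big)^{-1/2},\qquad\nu=\frac\beta2,\qquad B(g)=\frac18\Big(\frac1\beta+(p+1)\beta\Big).
\end{equation}
The number $\beta$ increases with $g$, and $\beta^{-2}<p+1$. Hence $B$ is strictly increasing on $(0,1)$.

\begin{lem}\label{lem:cell}
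For small $|\mu|$ there are a number $b(\mu)$ and a $C^2$ function $V(\theta,s)\ge0$ on $\{s\ge-\mu\cos\theta\}$ such that $A(\nabla V):D^2V=0$, $V=0$ on the boundary, and
\[
V=\kappa\,(s-b(\mu))+\omega,\qquad|\omega|+|\nabla\omega|+|D^2\omega|\le C|\mu|e^{-\nu s}.
\]
The function $b$ is smooth, and $b(\mu)=B(g)\mu^2+O(|\mu|^3)$.
\end{lem}

\begin{proof}
We look for the level lines $\{V=\kappa\eta\}$, $\eta\ge0$, as graphs $s=\eta+Y(\theta,\eta)$, with $Y$ of period $2\pi$ in $\theta$. Then $t=|\nabla V|=\kappa(1+Y_\theta^2)^{1/2}/(1+Y_\eta)$. The equation for $V$ is equivalent to the Euler equation of $\iint(t^p/p+gt)(1+Y_\eta)\,d\theta\,d\eta$. So we must solve
\begin{equation}\label{eq:hodo}
\partial_\theta\Big(\frac{\kappa(g+t^{p-1})Y_\theta}{(1+Y_\theta^2)^{1/2}}\Big)-\partial_\eta\Big(\frac{t^p}{q}\Big)=0,\qquad Y(\theta,0)=-\mu\cos\theta .
\end{equation}
Since $\kappa^{p-1}=1-g$, the linearization at $Y=0$ is $\kappa(\partial_\theta^2+\beta^{-2}\partial_\eta^2)$. Together with the trace at $\eta=0$, it is an isomorphism from $\mathbb R\oplus e^{-\nu\eta}C^{2,\alpha}$ onto $e^{-\nu\eta}C^{\alpha}\times C^{2,\alpha}$. Indeed, the mean in $\theta$ is found by integrating twice from infinity and adding a constant, and the other Fourier modes have decay rates at least $\beta>\nu$.

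The implicit function theorem gives a solution $Y=-\mu e^{-\beta\eta}\cos\theta+O(\mu^2)$ in this space, depending smoothly on $\mu$. Let $b(\mu)$ be its limit as $\eta\to\infty$. Then $\omega=\kappa(b-Y)$ satisfies the stated bounds.

Let $\langle\cdot\rangle$ denote the mean in $\theta$. By \eqref{eq:hodo}, $\langle t^p\rangle=\kappa^p$ for all $\eta$. Expanding $t^p$, we find
\[
\langle Y_\eta\rangle=\tfrac12\langle Y_\theta^2\rangle+\tfrac{p+1}2\langle Y_\eta^2\rangle+O(|\mu|^3e^{-\nu\eta})
=\tfrac{\mu^2}4\big(1+(p+1)\beta^2\big)e^{-2\beta\eta}+O(|\mu|^3e^{-\nu\eta}).
\]
Since $\langle Y(\cdot,0)\rangle=0$, integration over $\eta>0$ gives the expansion of $b$.
\end{proof}

\section{The Taut String Law}\label{sec:string}

We write $X=x/L$, and say that a point $(x,y)$ lies \emph{over} a set $K$ if $x/L\in K$. The small constant $\mu_0=\mu_0(p,g)\le\frac12$ below is fixed in the proof of Lemma~\ref{lem:wall}.

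\begin{defn}\label{def:slender}
Let $I$ be an open interval, possibly unbounded. Let $h\in C^1(I)$, and let $r\in C_c^1(I)$ with $|r|\le\mu_0$. Assume that, near each endpoint of $I$, the function $h$ is strictly monotone, unbounded and not integrable.

Consider bounded open sets $\Omega_L$, indexed by a sequence $L\to\infty$, which are symmetric under $y\mapsto-y$ and lie in a fixed strip $|y|<C_0$. They form a \emph{slender family} with data $(h,r)$ if, for every compact $K\subset I$ and large $L$, the part of $\Omega_L$ over $K$ is $\{|y|<H_L(x)\}$, where
\[
H_L(x)=1+\frac1L\Big(h_L(x/L)+r(x/L)\cos Lx\Big),\qquad h_L\to h\ \text{ in }C^1(K).
\]
The \emph{effective profile} is $m=h-b(r)$, and $M$ denotes a primitive of $m$.
\end{defn}

\begin{defn}\label{def:string}
A \emph{taut string} of radius $\ell>0$ for $m$ is a continuous function $W=M+F$ on $I$ with $|F|\le\ell$, which is concave on every interval where $F<\ell$ and convex on every interval where $F>-\ell$. Its \emph{free set} is $R=\{|F|<\ell\}$.
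\end{defn}

\begin{lem}\label{lem:unique}
Let $M+F_1$ and $M+F_2$ be taut strings of radii $\ell_1\le\ell_2$ for the same effective profile. Then $|F_1-F_2|\le\ell_2-\ell_1$. Thus there is at most one string of each radius, and its free set grows with the radius.
\end{lem}

\begin{proof}
Let $M+F$ be a string of radius $\ell$. Let $U$ be a one-sided neighbourhood of an endpoint of $I$ on which $m=h$ increases. On each component of $U\cap\{F<\ell\}$, both $W$ and $F=W-M$ are concave. Such a component cannot have both ends inside $U$, where $F$ would equal $\ell$. Nor can it reach the endpoint of $I$. At a left endpoint we would have $F'\ge c-h$ with $h\to-\infty$, and at a right endpoint $F'\le c-h$ with $h\to+\infty$, for some constant $c$. In both cases $F$ would be unbounded. Hence $F=\ell$ near the endpoint. Likewise $F=-\ell$ near an endpoint where $h$ decreases.

It follows that every component of $\{F_2-F_1>\ell_2-\ell_1\}$ is relatively compact in $I$. On it $F_1<\ell_1$ and $F_2>-\ell_2$, so $F_2-F_1$ is convex. This is impossible, since $F_2-F_1$ exceeds its values at the two ends. The bound for $F_1-F_2$ is proved in the same way.
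\end{proof}

\begin{thm}\label{thm:main}
Let $1<p<\infty$ and $0<g<1$. Let $\Omega_L$ be a slender family with data $(h,r)$, and let $u=u_L$ solve \eqref{eq:J} in $\Omega_L$. Then $m$ has a unique taut string $W=M+F$ of radius
\[
\ell=\frac{\pi g^2}{4}.
\]
Let $R$ be its free set, and let $S$ be the interior of $\{|F|=\ell,\ r=0,\ h'\ne0\}$. In the variables $(X,y)$:
\begin{enumerate}
\item[(i)] every compact subset of $I\times\{g<|y|<1\}$ lies in the active set for large $L$;
\item[(ii)] every compact subset of $R\times(-g,g)$ lies in the rigid zone for large $L$;
\item[(iii)] every compact subset of $S\times(-1,1)$ lies in the active set for large $L$.
\end{enumerate}
Moreover, $L\big(u(LX,0)-\phi(0)\big)\to\kappa W'(X)$ in the sense of distributions on $I$.
\end{thm}

The proof takes up the rest of this section. The letter $K$ denotes a compact subinterval of $I$. Constants may depend on $K$, but not on $L$. We put
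\[
e_L(X,y)=L\big(u(LX,y)-\phi(y)\big),\qquad y_1=\frac{1+g}2 .
\]
By uniqueness $u$ is even in $y$, and we symmetrize the stress so that $\sigma_1$ is even and $\sigma_2$ is odd. Comparison with $P(C_0)-P(y)$ shows that $u$ is bounded independently of $L$. Hence $\nabla u$ and $\sigma$ are bounded over $K$ in each strip $|y|\le1-\delta$.

\subsection{The Shear Layers and the Wall}

\begin{lem}\label{lem:apriori}
For large $L$ we have $|e_L|\le C$ in the part of $\Omega_L$ over $K$.
\end{lem}

\begin{proof}
Let $x_0/L\in K$, and fix $a>0$ such that the closed $2a$-neighbourhood of $K$ lies in $I$. On the walls over this neighbourhood, $|u-\phi|=|\phi|\le k/L$ for a constant $k$. So
\[
w=\operatorname{sign}(u-\phi)\,\big(|u-\phi|-k/L\big)_+
\]
vanishes on them. For $0<s\le aL$ put
\[
\cE(s)=\int_{\Omega_L\cap\{|x-x_0|<s\}}(\sigma-\sigma^0)\cdot\nabla w .
\]
Testing \eqref{eq:sys} with $\zeta(x)^pu$, for a cut-off function $\zeta$, shows that $\cE(aL)\le CL$.

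Since $\sigma-\sigma^0$ is divergence free, $\cE(s)\le\int_{|x-x_0|=s}|\sigma_1||w|\,dy$ for a.e.\ $s$. On these two sections, \eqref{eq:Gmono} and Lemma~\ref{lem:osc} give $|w|\le C\min\{1,\cE'(s)^{1/2}\}$. Also $|\sigma|\le C(1+G[w])$ where $w\ne0$. Thus $\cE\le C\max\{(\cE')^{1/2},\cE'\}$, that is,
\[
\cE'\ge c\min\{\cE^2,\cE\}.
\]
If $\cE(3aL/4)\ge1$, then $\cE(aL)\ge e^{caL/4}$, which is false for large $L$. Hence $\cE'\ge c\,\cE^2$ on $(0,3aL/4)$, and so $\cE(aL/2)\le C/L$. Some $s<aL/2$ then has $\cE'(s)\le C/L^2$, so that $|u-\phi|\le C/L$ on the whole boundary of $\Omega_L\cap\{|x-x_0|<s\}$. Comparison with $\phi\pm C/L$ ends the proof.
\end{proof}

Lemmas~\ref{lem:savin} and~\ref{lem:apriori} prove part (i) of Theorem~\ref{thm:main}. They also give
\begin{equation}\label{eq:layer}
|\nabla(u-\phi)|+|\sigma-\sigma^0|\le C_\delta/L\qquad\text{over $K$, for }g+\delta\le|y|\le1-\delta .
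\end{equation}

\begin{lem}\label{lem:wall}
Uniformly for $X\in K$ and $0\le y<H_L(LX)$,
\[
|e_L(X,y)-\kappa m(X)|\le C|1-y|^{1/2}+C|r(X)|e^{-\nu L(1-y)}+o(1).
\]
\end{lem}

\begin{proof}
Fix $X_0\in K$, and put $x_0=LX_0$ and $\mu=r(X_0)$. By Lemma~\ref{lem:apriori} it suffices to consider $y>1-\delta_0$, with a small $\delta_0$ chosen below. Put $y_\pm=1+h_L(X_0)/L\pm C_1/L^2$. For large $C_1$ and $|x-x_0|\le1$,
\[
y_-+\frac\mu L\cos Lx\le H_L(x)\le y_++\frac\mu L\cos Lx .
\]
For each sign, let $s=L(y_\pm-y)$ and $d=(s+1)/L$. On
\[
Q_\pm=\{|x-x_0|<1,\ y>1-\delta_0,\ s>-\mu\cos Lx\}
\]
we have $\frac1{2L}\le d\le2\delta_0$. With $V,\omega,b$ from Lemma~\ref{lem:cell} and a constant $\Lambda\ge1$, define
\[
v_\pm=\phi(y)-\phi(y_\pm)+\frac{\omega(Lx,s)-\kappa b(\mu)}{L}\pm\frac\Lambda L\,\Theta,\qquad\Theta=\sqrt d+(x-x_0)^2 .
\]

We first show that $v_+$ is a supersolution and $v_-$ a subsolution. Let $V_L(x,y)=V(Lx,s)/L$. For small $\delta_0,\mu_0$ and large $L$, the gradients of $v_\pm$, $\phi$ and $V_L$ lie in a small neighbourhood of $(0,-\kappa)$. There $A$ is Lipschitz and uniformly positive. The equations for $\phi$ and $V_L$ give
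\begin{align*}
A(\nabla v_\pm):D^2v_\pm+1={}&\big[A(\nabla v_\pm)-A(\nabla\phi)\big]:D^2\phi\\
&+\big[A(\nabla v_\pm)-A(\nabla V_L)\big]:D^2V_L\pm\frac\Lambda L\,A(\nabla v_\pm):D^2\Theta .
\end{align*}
Put $T=\Lambda L^{-1}d^{-3/2}=\Lambda L^{1/2}(s+1)^{-3/2}$. In the following bounds $c$ and $C$ depend only on $p$ and $g$, while $C_K$ may depend on $K$ and on the family. The first term on the right is at most, in modulus,
\[
C\big(e^{-\nu s}+\Lambda L^{-1}d^{-1/2}\big)\le C(L^{-1/2}+d)\,T .
\]
The second is at most, in modulus,
\[
C|\mu|Le^{-\nu s}\big(C_Kd+\Lambda L^{-1}d^{-1/2}\big)\le\big(C_KL^{-1/2}+C|\mu|\big)T .
\]
Finally, $\Lambda L^{-1}A(\nabla v_\pm):D^2\Theta\le(-c+Cd^{3/2})T$. We can therefore fix $\delta_0$ and $\mu_0$, depending only on $p$ and $g$, so that $\pm(A(\nabla v_\pm):D^2v_\pm+1)<0$ for large $L$.

We next check the boundary values. For $|s|\le1$ we have $v_\pm=V_L\pm\Lambda\Theta/L+O(L^{-2})$ and $\Theta\ge(2L)^{-1/2}$. So $v_+\ge0=u$ on the wall of $\Omega_L$, and $v_-\le0\le u$ on the upper boundary of $Q_-$. On the sides and the bottom, $\Theta\ge\frac12\sqrt{\delta_0}$. By Lemma~\ref{lem:apriori}, we get $v_-\le u\le v_+$ there if $\Lambda$ is large. Comparison gives $u\le v_+$ in $Q_+\cap\Omega_L$ and $u\ge v_-$ in $Q_-$.

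Now put $x=x_0$ and use $-L\phi(y_\pm)=\kappa h(X_0)+o(1)$. This gives the claim, except for the lower bound in the gap of width $O(L^{-2})$ between $Q_-$ and the wall. There $u\ge0$ gives $e_L\ge\kappa m(X_0)-C|\mu|-o(1)$, which suffices because $L(1-y)$ is bounded.
\end{proof}

\subsection{The Case $|F|<\ell$: True Plugs}

The field $\sigma-\sigma^0$ is divergence free. Over $K$ it has a stream function $\psi$, odd in $y$, with
\[
\partial_y\psi=\sigma_1,\qquad\partial_x\psi=-(\sigma_2+y).
\]
In $|y|\le y_1$, the function $\psi$ is bounded and Lipschitz, uniformly in $L$. Put $F_L(X)=\psi(LX,y_1)$. Then $2F_L(X)$ is the force transmitted across the central part of the section $x=LX$.

By \eqref{eq:layer}, the functions $F_L$ are locally uniformly Lipschitz. We pass to a subsequence along which they converge locally uniformly, and call the limit $F$. We shall see that $M+F$ is the taut string. By \eqref{eq:layer} again, $\psi(LX,y)\to F(X)$ locally uniformly in $I\times(g,1)$. Hence
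\begin{equation}\label{eq:psi}
|\psi(LX,y)-F(X)|\le C(g-y)_++o(1)\qquad\text{for }X\in K,\ 0\le y\le y_1 .
\end{equation}

\begin{prop}\label{prop:balance}
We have $e_L(\cdot,0)\to\kappa(m+F')$ in the sense of distributions, and $|F|\le\ell$.
\end{prop}

\begin{proof}
Multiply $\dv(\sigma-\sigma^0)=0$ by $\zeta(x/L)(u-\phi)$, where $\zeta$ is a cut-off function equal to $1$ on $K$, and integrate over $|y|<y_1$. By Lemma~\ref{lem:apriori} and \eqref{eq:layer}, the term with $\zeta'$ and the boundary terms are $O(1/L)$. Since $dx=L\,dX$, inequality \eqref{eq:Gmono} gives
\begin{equation}\label{eq:energy}
\int_K\int_{-y_1}^{y_1}G[u-\phi]\,dy\,dX\le\frac C{L^2}.
\end{equation}
Let $g\le y'\le y_1$. By \eqref{eq:osc} with $z=\lambda/L$,
\[
\int_K\osc_{|y|<y'}e_L\,dX\le\frac C\lambda+C\lambda P'(y'+\lambda/L).
\]
Letting $L\to\infty$ and then optimizing in $\lambda>0$, we obtain
\begin{equation}\label{eq:coreosc}
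\limsup_{L\to\infty}\int_K\osc_{|y|<y'}e_L\,dX\le C\,P'(y')^{1/2}.
\end{equation}

For $g<y<1$ the matrix $A(\nabla\phi)$ is diagonal, with lower entry $1/P''(y)$. Linearizing $\sigma=\nabla\Phi(\nabla u)$ and using \eqref{eq:layer}, we get, locally uniformly in $I\times(g,1)$,
\[
\partial_ye_L=P''(y)\,L(\sigma_2+y)+O(1/L)=-P''(y)\,\partial_X\big[\psi(LX,y)\big]+O(1/L).
\]
So for $g<y'<y''<1$ we have, in the sense of distributions,
\[
e_L(\cdot,y')-e_L(\cdot,y'')\to\big(P'(y'')-P'(y')\big)F' .
\]
Let $y'\downarrow g$ and use \eqref{eq:coreosc}. Let $y''\uparrow1$ and use Lemma~\ref{lem:wall}. This proves the first claim.

Now let $\bar\sigma$ be a weak-$*$ limit point of $\sigma(LX,y)$ on $K\times(-g,g)$. By \eqref{eq:Gcore} and \eqref{eq:energy}, $(\nabla u)(LX,y)\to0$ in $L^p$ of this set, so $|\bar\sigma|\le g$. Since $\sigma_2+y=-L^{-1}\partial_X[\psi(LX,y)]$, we have $\bar\sigma_2=-y$. By \eqref{eq:psi},
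\[
|F|=\Big|\int_0^g\bar\sigma_1\,dy\Big|\le\int_0^g\sqrt{g^2-y^2}\,dy=\ell .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:sat}
Suppose that, along a subsequence, there are active points $(LX_L,y_L)$ with $X_L\to X\in I$ and $|y_L|<g-\delta_1$, where $\delta_1>0$. Then $|F(X)|=\ell$. If moreover $y_L=0$ and $\pm\partial_xu>0$ at these points, then $F(X)=\pm\ell$.
\end{prop}

\begin{proof}
Moving the points slightly, along the axis in the second case, we may assume that they lie on good levels. Follow the level curve through each point by arclength, in the direction $\tau$. Then $\dot y=n_1$, and as long as $|y|\le g$,
\begin{equation}\label{eq:key}
\dot\psi=(\sigma-\sigma^0)\cdot n\ge g+yn_2\ge\max\Big\{g-|y|,\ \sqrt{g^2-y^2}\,|\dot y|\Big\}.
\end{equation}
The last bound is the Cauchy--Schwarz inequality $\sqrt{g^2-y^2}\,|n_1|+|y||n_2|\le g$.

Let $0<\delta<\delta_1$. In $|y|\le g-\delta$ we have $\dot\psi\ge\delta$, and $\psi$ is bounded. By Lemma~\ref{lem:good}, the curve therefore reaches $|y|=g-\delta$ in both directions, within a length $C/\delta$. By \eqref{eq:psi}, at an end on $y=\pm(g-\delta)$ we have $\psi=\pm F(X)+O(\delta)+o(1)$.

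If both ends were on the same side, \eqref{eq:key} would give
\[
O(\delta)+o(1)\ge\int_{g-\delta_1}^{g-\delta}\sqrt{g^2-y^2}\,dy ,
\]
which is false for small $\delta$ and large $L$. So the curve crosses the core, and \eqref{eq:key} gives $2|F(X)|\ge2\ell-O(\delta)$. Hence $|F(X)|=\ell$.

In the second case, suppose $\partial_xu>0$. The curve starts upwards from the axis, on which $\psi=0$. It cannot return to the axis while $\psi$ increases. It thus reaches $y=g-\delta$ with $\psi>0$, and $F(X)=\ell$. The case $\partial_xu<0$ is symmetric.
\end{proof}

By Proposition~\ref{prop:sat}, on a compact interval where $F<\ell$, the function $e_L(\cdot,0)$ is nonincreasing for large $L$. By Proposition~\ref{prop:balance}, $M+F$ is then concave there. In the same way it is convex where $F>-\ell$. So $M+F$ is a taut string. It is unique by Lemma~\ref{lem:unique}, and therefore the whole sequence $F_L$ converges. The convergence of the velocity in Theorem~\ref{thm:main} is now Proposition~\ref{prop:balance}, and part (ii) follows from Proposition~\ref{prop:sat}.

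\subsection{The Case $|F|=\ell$: Pseudo-Plugs}

It remains to prove (iii). The limit velocity is strictly monotone on each component of $S$, but this alone does not exclude a fine staircase of short plugs.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $U$ be a component of $S$. After the reflection $x\mapsto-x$ if necessary, $F=\ell$ on $U$. Then $W'=h$ is nondecreasing on $U$, so $h'>0$ there.

\emph{Step 1: $e_L\to\kappa h$ uniformly in the part of $\Omega_L$ over compact subsets of $U$.} By Proposition~\ref{prop:sat}, the functions $e_L(\cdot,0)$ are eventually nondecreasing on compact subintervals of $U$. So their convergence to $\kappa h$ is locally uniform.

Let $K\subset U$ be a compact interval and let $k>\kappa\max_Kh$. Since $r=0$ on $U$, Lemma~\ref{lem:wall} gives $y_2\in(g,1)$ such that $e_L<k$ over $K$ for $|y|\ge y_2$ and large $L$. Put $w=(u-\phi-k/L)_+$. For a smooth $\zeta\ge0$ supported in $K$, inequality \eqref{eq:Gmono} gives
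\[
\iint\zeta\,G[w]\,dy\,dX\le\frac1{L^2}\iint_{|y|<y_2}|\zeta'|\,|\sigma_1|\,(e_L-k)_+\,dy\,dX .
\]
The last integrand is bounded. In $|y|<g$ we have $(e_L-k)_+\to0$ in $L^1$, by \eqref{eq:coreosc} with $y'=g$. In $g<|y|<y_2$ we have $\sigma_1\to0$, by \eqref{eq:layer}. So the right side is $o(L^{-2})$.

By Lemma~\ref{lem:osc}, over any fixed subinterval of $K$ there is then a section on which $w=o(1/L)$. Comparison between two such sections gives $e_L\le k+o(1)$ over compact subsets of the interior of $K$. The lower bound is obtained in the same way. Since $K$ may be arbitrarily short, the claim follows.

\emph{Step 2: $\partial_xu\ge0$ over any compact interval $K\subset U$, for large $L$.} Let $x_0/L\in K$ and fix a small $a>0$. The function $H_L$ is increasing over a neighbourhood of $K$. Hence $u(2x_0-x,y)$ is a solution in $\Omega_L\cap\{x_0-aL<x<x_0\}$. It equals $u$ on $x=x_0$, it is at least $u=0$ on the walls, and by Step~1 it exceeds $u$ on $x=x_0-aL$. By comparison it is at least $u$ in the whole set, so $\partial_xu(x_0,\cdot)\ge0$.

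In the active set $\dv(A\nabla\partial_xu)=0$. The strong maximum principle then gives:
\begin{itemize}
\item[$(*)$] if $\partial_xu>0$ at one point of a path in $\cA$ that lies over the interior of $K$, then $\partial_xu>0$ along the whole path.
\end{itemize}

\emph{Step 3: a cross-cut on which $\partial_xu>0$.} Fix $X_0<X_1<X_2<X_3$ in the interior of $K$. By Step~1 there is $x_*\in(LX_1,LX_2)$ such that $\partial_xu(x_*,0)>0$ and $u(x_*,0)$ is a good level. Follow the level curve from $(x_*,0)$ in the direction $\tau$. By $(*)$, $\dot y=n_1>0$ while the curve stays in the rectangle $[LX_0,LX_3]\times[0,y_1]$. By Lemma~\ref{lem:good} it leaves this rectangle.

Since $u$ is constant on the curve, Step~1 gives along it
\[
LP(y)=\kappa\big(h(x/L)-h(x_*/L)\big)+o(1).
\]
The right side is bounded, and it is negative at $x=LX_0$. So the curve can leave neither through the top nor through the left side. It reaches a point $(LX_3,y_3)$ with $P(y_3)\ge c/L$.

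Let $y_3\le g+\rho\le y_1$. Then $\rho^q\ge c/L$, while $|u-\phi-\kappa h(X_3)/L|=o(1/L)$ for $|x-LX_3|\le1$. Lemma~\ref{lem:savin} with $a=\frac12$ shows that the segment $\{LX_3\}\times[y_3,y_1]$ is active. The curve, this segment and their mirror images form a simple arc in $\cA$ from $y=-y_1$ to $y=y_1$, lying over $[X_0,X_3]$. By $(*)$, $\partial_xu>0$ on it.

\emph{Step 4: sliding.} Let $K'$ be a compact interval in the interior of $K$. Take one such arc on each side of $K'$, and join the two arcs along the lines $y=\pm y_1$, which are active by (i). This gives a Jordan curve on which $\partial_xu>0$, by $(*)$. Since $u\in C^1$, there is $c_L>0$ such that
\[
u(x+s,y)>u(x,y)+c_Ls
\]
on this curve, for all small $s>0$. Both sides are solutions, so the weak inequality holds inside the curve. Hence $\partial_xu\ge c_L>0$ over $K'$ for $|y|\le y_1$. Together with (i), this proves (iii).
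\end{proof}

\begin{rem}\label{rem:gL}
The constants in the proofs above are locally uniform in $g\in(0,1)$. So, for $r=0$, statements (i)--(iii) remain true when the yield stress in $\Omega_L$ is a number $g_L\to g$. One only has to form $\phi$ and $P$ with $g_L$.
\end{rem}

\begin{rem}
By \eqref{eq:Gcore} and \eqref{eq:energy}, the mean shear rate on compact subsets of $I\times(-g,g)$ is $O(L^{-2})$. Consider the test $\gamma|\nabla u|<g$, which defines the regularized inactive set in \cite{GA}. If $\gamma=o(L^2)$, this test declares asymptotically all of a pseudo-plug rigid, even when it is applied to the exact solution.
\end{rem}

\section{Applications}\label{sec:appl}

\subsection{The Plugs of a Stretched Cross-Section}

\begin{thm}\label{thm:stretch}
Let $1<p<\infty$ and $g>0$. Let $H$ be a positive bounded $C^2$ function on a bounded open interval $I_0$, and consider \eqref{eq:J} in
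\[
\Omega^\varepsilon=\{(x,y):\varepsilon x\in I_0,\ |y|<H(\varepsilon x)\}.
\]
Let $Z\subset I_0$ be a compact interval on which $H>g$. Suppose that the critical points $s_j$ of $H$ in $Z$ are interior to $Z$ and nondegenerate. For $c>0$ put
\[
\mathcal R_\varepsilon(c)=\bigcup_j\Big\{\Big|x-\frac{s_j}\varepsilon\Big|\le c\Big(\frac{3\pi g^2}{4|H''(s_j)|}\Big)^{1/3}\varepsilon^{-2/3},\quad|y|\le cg\Big\}.
\]
Then, for every small $\delta>0$ and all sufficiently small $\varepsilon$,
\[
\mathcal R_\varepsilon(1-\delta)\subset\cI\cap\{\varepsilon x\in Z,\ |y|\le H(\varepsilon x)-\delta\}\subset\mathcal R_\varepsilon(1+\delta).
\]
\end{thm}

\begin{proof}
Dividing lengths by $H_0$ and the velocity by $H_0^q$ gives problem \eqref{eq:J} with yield stress $g/H_0$.

Centre the domain at $x=s_j/\varepsilon$, and take $H_0=H(s_j)$ and $L=\varepsilon^{-2/3}$. We obtain a slender family with $I=\mathbb R$, $r=0$ and $h(X)=\frac12H_0H''(s_j)X^2$. Its string has $W'=h(X_*)$ on $R=(-X_*,X_*)$ and $W'=h$ elsewhere. The number $X_*$ is fixed by the requirement that $F$ pass from one side of the tube to the other:
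\[
\int_R|h-h(X_*)|\,dX=\frac23H_0|H''(s_j)|X_*^3=\frac\pi2\Big(\frac g{H_0}\Big)^2 .
\]
The conditions of Definition~\ref{def:string} then hold, and $S=\{|X|>X_*\}$. The number $H_0LX_*$ is the half-length in the statement. So Theorem~\ref{thm:main} gives the first inclusion. It gives the second one within any fixed multiple of $\varepsilon^{-2/3}$ from the points $s_j/\varepsilon$.

If the second inclusion failed along a sequence, there would therefore be rigid points $(s_\varepsilon/\varepsilon,y_\varepsilon)$ with $s_\varepsilon\in Z$, $|y_\varepsilon|\le H(s_\varepsilon)-\delta$ and $\varepsilon^{-1/3}|H'(s_\varepsilon)|\to\infty$. Centre the domain at $x=s_\varepsilon/\varepsilon$, and take $H_0=H(s_\varepsilon)$ and $L=|\varepsilon H'(s_\varepsilon)|^{-1/2}$. Then $h_L(0)=0$, and locally uniformly
\[
h_L'(X)=\frac{H'(s_\varepsilon+\varepsilon H_0LX)}{|H'(s_\varepsilon)|}=\pm1+O\big(\varepsilon^{1/2}|H'(s_\varepsilon)|^{-3/2}\big).
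\]
Along a subsequence we get a slender family with $h(X)=\pm X$, and $g/H_0$ converges in $(0,1)$. Here $F\equiv\pm\ell$ and $S=\mathbb R$. This contradicts Theorem~\ref{thm:main}(iii) and Remark~\ref{rem:gL}.
\end{proof}

For an ellipse with semi-axes $1/\varepsilon$ and $1$, and $g<1$, the central plug thus has half-length asymptotic to $(3\pi g^2/4)^{1/3}\varepsilon^{-2/3}$.

\subsection{Dependence on the Yield Stress}

If $r=0$, then $m$ does not depend on $g$, and the free set grows with $g$ by Lemma~\ref{lem:unique}. With ripples this is no longer so. We write $\cI(g)$ for the rigid zone at yield stress $g$, and $\triangle$ for the symmetric difference.

\begin{thm}\label{thm:indep}
Let $1<p<\infty$ and $0<g_1<\dots<g_N<1$. Let $E_1,\dots,E_N\subset(0,1)$ be measurable sets such that
\begin{equation}\label{eq:window}
E_j\subset E_i\cup E_k\qquad\text{whenever }i<j<k .
\end{equation}
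For every $\delta>0$ and all large $L$ there is a bounded, simply connected domain $\Omega$ of class $C^\infty$ with $|\Omega\,\triangle\,((0,L)\times(-1,1))|\le\delta L$ and
\[
\big|\cI(g_i)\,\triangle\,\big(LE_i\times(-g_i,g_i)\big)\big|\le\delta L,\qquad i=1,\dots,N .
\]
\end{thm}

Condition \eqref{eq:window} is empty for $N=2$. It also holds for every shrinking chain $E_1\supset\dots\supset E_N$.

\begin{proof}
Put $B_i=B(g_i)$, so that $B_1<\dots<B_N$ by \eqref{eq:B}. Let $\delta'>0$ be small. By \eqref{eq:window}, for each $X$ the indices $i$ with $X\notin E_i$ are consecutive. We can therefore choose disjoint compact intervals $Z_1<\dots<Z_n$ in $(0,1)$, of total length greater than $1-\delta'$, and numbers $\alpha_j^-<\alpha_j^+$ different from all $B_i$, such that
\[
\Big|E_i\,\triangle\bigcup\big\{Z_j:B_i\notin(\alpha_j^-,\alpha_j^+)\big\}\Big|<\delta',\qquad i=1,\dots,N.
\]

\emph{The wall.} Enlarge the $Z_j$ on both sides to disjoint compact intervals $\tilde Z_j\subset(0,X_*)$, where $X_*<1$. Let $\chi_j^-$ and $\chi_j^+$ be nonzero smooth functions with values in $[0,1]$, supported in the left and the right component of $\tilde Z_j\setminus Z_j$. Put
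\[
\Lambda=1+\max_{i,j,\pm}|\alpha_j^\pm-B_i|,\qquad\eta=\frac12\min_{i,j,\pm}\Big(|\alpha_j^\pm-B_i|\int(\chi_j^\pm)^2\Big).
\]
Choose a smooth function $h_0$ on $(0,X_*]$ with $h_0'>0$ and $h_0=-1/X$ near $0$. We require that it increase by less than $\eta$ on each $\tilde Z_j$, and by more than $\Lambda$ between consecutive $\tilde Z_j$ and between $\tilde Z_n$ and $X_*$. For small $\mu>0$ put
\[
r=\mu\sum_{j,\pm}\chi_j^\pm,\qquad h=\mu^2\Big(h_0+\sum_{j,\pm}\alpha_j^\pm(\chi_j^\pm)^2\Big)\quad\text{on }(0,X_*].
\]
Extend $h$ smoothly to $I=(0,1)$, so that on $[X_*,1)$ it first increases and then decreases strictly, equals $-1/(1-X)$ near $1$, and satisfies $\int_{X_*}^1(h-h(X_*))_+>2$. Define
\[
\Omega_L=\Big\{0<x<L,\ \ h(x/L)>-\tfrac L2,\ \ |y|<\sqrt{1+\tfrac2Lh(x/L)}+\tfrac1Lr(x/L)\cos Lx\Big\}.
\]
For large $L$ this domain is smooth and simply connected, and it differs from $(0,L)\times(-1,1)$ by a set of measure $o(L)$. For small $\mu$ these domains form a slender family with data $(h,r)$, for each $g_i$.

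\emph{The contact set.} Fix $i$ and let $g=g_i$. By Lemma~\ref{lem:cell}, on $(0,X_*]$,
\[
\mu^{-2}m=h_0+\sum_{j,\pm}\big(\alpha_j^\pm-B_i+O(\mu)\big)(\chi_j^\pm)^2 .
\]
Let $M^{**}$ be the convex envelope of $M$ on $(0,X_*]$. At an interior point $X$ we have $M^{**}(X)=M(X)$ if and only if the tangent at $X$ lies below $M$, that is,
\begin{equation}\label{eq:contact}
\int_X^{X'}\big(m-m(X)\big)\ge0\qquad\text{for all }X'\in(0,X_*].
\end{equation}

Let $X\in Z_j$, and suppose first that $\alpha_j^-<B_i<\alpha_j^+$. The coefficient of $(\chi_j^-)^2$ is negative and that of $(\chi_j^+)^2$ is positive. The other bumps are dominated by the steps of $h_0$. So $m\le m(X)$ to the left of $X$ and $m\ge m(X)$ to the right, and \eqref{eq:contact} holds. For the same reason it holds near $0$ and near $X_*$, in neighbourhoods independent of $\mu$.

If $B_i<\alpha_j^-$, let $X'$ be the left endpoint of $\tilde Z_j$. Then
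\[
\mu^{-2}\int_{X'}^X\big(m-m(X)\big)\ge2\eta-O(\mu)-\eta>0,
\]
so \eqref{eq:contact} fails. If $B_i>\alpha_j^+$, it fails in the same way at the right endpoint of $\tilde Z_j$.

\emph{The string.} The function $M-M^{**}$ vanishes outside a fixed compact interval on which $m=O(\mu^2)$. So $0\le M-M^{**}<\ell$ for small $\mu$. Since $2\ell<2$, there is $c>h(X_*)$ with $\int_{X_*}^1(h-c)_+=2\ell$. Put
\[
F=\ell-(M-M^{**})\ \text{ on }(0,X_*],\qquad F(X)=\ell-\int_{X_*}^X(h-c)_+\ \text{ on }[X_*,1).
\]
On the first interval, $W=M+F$ is convex, and it is affine where $F<\ell$. On the second, $W'=\min\{h,c\}$. Near $X_*$ we have $W'=h$, which is increasing. Thus $W$ is the taut string.

We conclude that $Z_j\subset R$ if $B_i\notin(\alpha_j^-,\alpha_j^+)$, and that otherwise the interior of $Z_j$ lies in $S$. By Theorem~\ref{thm:main}, for large $L$ the set $\cI(g_i)$ agrees with $LE_i\times(-g_i,g_i)$ outside a set of measure at most $C\delta'L$, with an absolute constant $C$. It remains to take $\delta'=\delta/C$.
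\end{proof}

\begin{cor}\label{cor:drop}
For every $1<p<\infty$ and $\delta>0$ there are a bounded, smooth, simply connected cross-section $\Omega$ and yield stresses $g_1<g_2<(1+\delta)g_1$ such that
\[
|\cI(g_1)|>(1-\delta)|\Omega|\qquad\text{and}\qquad|\cI(g_2)|<\delta|\Omega| .
\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:indep} with $E_1=(0,1)$, $E_2=\emptyset$, with $g_1<g_2$ close to $1$, and with a sufficiently small tolerance.
\end{proof}

\begin{rem}
The stagnant set $\{u=0\}$ does grow with $g$, in every pipe. Indeed, $g^{-1/(p-1)}u$ solves the problem with yield stress $1$ and load $1/g$, so by comparison it is nonincreasing in $g$. The failure of monotonicity is due entirely to the moving plugs.
\end{rem}

\section{Conclusions}\label{sec:concl}

In the slender symmetric pipes of Definition~\ref{def:slender}, the core can transmit a force of at most $\pi g^2/2$ in the limit, and it is exactly rigid wherever this bound is not reached. The force is determined by a taut string. This gives the length of the plugs at nondegenerate extrema of the width, and it shows that a larger yield stress can produce a much smaller rigid zone.

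Several questions are not settled here. Theorem~\ref{thm:main} says nothing about the core over the parts of the contact set where the wall is rippled or $h'=0$. The proofs use the symmetry of the cross-section, so the eccentric annulus of \cite{WB} is not covered. They also use the comparison principle, which is not available for two- and three-dimensional flows. Finally, the pipes of Theorem~\ref{thm:indep} are not convex, and we do not know whether the rigid zone grows with $g$ in every convex pipe.

\end{document}
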